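\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\type}{type}
\DeclareMathOperator{\dist}{dist}

\title{Taylor expansion with respect to a small time delay:\\ Bell number bounds and divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The solution of a nonlinear system with a linear delay term is expanded to all orders at the delay $\tau=0$. The right-hand side is entire, and the history is analytic at $0$. The $k$th coefficient is shown to be $O(B_kr^{-k})$. Here $B_k$ is the Bell number, and $r$ is any positive number below the least radius of convergence of the undelayed solution on the time interval. At fixed times $t>r$ and for small $\tau$, a suitable partial sum has an error of at most $\tau^{r/\tau}$. If the delay matrix is invertible and the undelayed solution is not entire, the series diverges on a dense set of times. For autonomous scalar equations with a polynomial nonlinearity of degree at least two and a nonzero delay term, the bound on $r$ in the coefficient estimate is exact. Bell number bounds are also proved for the reduction of autonomous systems to ordinary differential equations, and for the cost of delay optimization with an entire target.
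\end{abstract}

\section{Introduction}\label{S1}

This paper concerns the equation
\begin{equation}\label{dde}
\begin{aligned}
\dot x(t)+f(x(t))&=A\,x(t-\tau)+g(t) &&\text{in }(0,T),\\
x(t)&=\varphi(t)&&\text{in }[-b,0]
\end{aligned}
\end{equation}
for small delays $\tau\in[0,b]$. Its solution is written $x[\tau]$. We ask whether the Taylor series
\begin{equation}\label{series}
x[\tau](t)\sim x_0(t)+x_1(t)\tau+x_2(t)\tau^2+\cdots,\qquad \tau\downarrow0,
\end{equation}
converges, how fast its coefficients grow, and how accurate its partial sums are.

The data are a real $n\times n$ matrix $A$, numbers $T,b>0$, functions $f:\R^n\to\R^n$ and $g:\R\to\R^n$ that extend to entire functions, and a continuous history $\varphi$ that is analytic at $0$. The undelayed solution $x_0$ is assumed to exist on $[0,T]$. We pose the same questions for the cost in the optimization problem
\begin{equation}\label{cost}
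\min_{0\le\tau\le b}\ j(\tau)=\frac12\int_0^T|x[\tau](t)-x_d(t)|^2\,dt
\end{equation}
with a given target $x_d$.

Differentiability with respect to delays was studied by Hale and Ladeira \cite{HL}, and for the optimization of parabolic equations by Casas, Mateos and Tr\"oltzsch \cite{CMT}. Our starting point is the paper of Kunisch and Tr\"oltzsch \cite{KT}. They obtain two derivatives of $x[\tau]$ and of $j$ for every horizon $T$, including at the endpoint $\tau=0$. They also show that the second derivative of the state generally jumps at $t=\tau$. Such breaks recur in higher derivatives at $t=2\tau,3\tau,\dots$, so for fixed $t$ they accumulate at $\tau=0$.

Expansions of fixed order in a small delay go back at least to Vasil'eva \cite{Va}. Ryabov and Driver showed that, under a Lipschitz condition, an equation with small delay reduces asymptotically to an ordinary differential equation; see \cite{Dr}. Chicone \cite{Ch1,Ch2} justified the expansion $\sum v_k\tau^k$ of its vector field, the post-Newtonian expansion, to finite orders. The doubts commonly attached to such expansions are discussed in \cite[Section 5.4]{CF}. To our knowledge, the growth of $x_k$ and $v_k$ has not been determined for nonlinear equations.

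Our main contribution is that this growth is governed by the Bell numbers $B_k$, for which $B_k^{1/k}\sim k/(e\log k)$, and by the complex singularities of $x_0$. Let $\rho(t)$ be the radius of convergence of $x_0$ at $t$, and let $\rho_T=\min_{[0,T]}\rho$. We prove the following.

\begin{itemize}
\item In every dimension, $|x_k(t)|\le CB_kr^{-k}$ for $0<r<\rho_T$. For fixed $t>r$ and small $\tau$, a partial sum of \eqref{series} approximates $x[\tau](t)$ within $\tau^{r/\tau}$ (Theorem \ref{Tstate}). No compatibility condition on $\varphi$ is needed. For constant $g$, a similar estimate holds for the post-Newtonian expansion along every bounded solution (Theorem \ref{Tode}).
\item If $A$ is invertible and $x_0$ is not entire, then \eqref{series} has radius of convergence zero for all $t$ in a residual subset of $[0,T]$ (Theorem \ref{Tdiv}).
\item If $n=1$, $A\ne0$, $g$ is constant, and $f$ is any polynomial of degree at least two, then
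\begin{equation}\label{main}
\limsup_{k\to\infty}\left(\frac{\|x_k\|_{L^2(0,T)}}{B_k}\right)^{1/k}=\frac1{\rho_T},
\end{equation}
and this number is positive unless $x_0$ is constant (Theorem \ref{Texact}).
\end{itemize}
The last result covers the cubic nonlinearities named as typical in \cite{KT}. We do not prove \eqref{main} for systems.

Several ideas are borrowed from other fields. Stopping an iteration after $O(1/\tau)$ steps is familiar from averaging and backward error analysis \cite{Ne,BG}, where it gives errors $e^{-c/\tau}$. Growth like $(k/\log k)^k$ is known for difference equations as \'Ecalle's level $1^+$; see \cite{Im}. That late coefficients reflect the singularities of the first one is a heuristic principle of Dingle \cite{Di}. Potential theory was applied to divergence problems by P\'erez-Marco \cite{PM}.

Section \ref{S2} introduces formal solutions and two estimates involving Bell numbers. The upper bounds are derived in Section \ref{S3}, divergence in Section \ref{S4}, and formula \eqref{main} in Section \ref{S5}. Section \ref{S6} returns to problem \eqref{cost}, and Section \ref{S7} treats nonlinear delay terms.

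\section{The delay differential equation and its formal solutions}\label{S2}

Set $F(t,x)=Ax-f(x)+g(t)$, so that \eqref{dde} reads $\dot x=F(t,x)+A(x(t-\tau)-x(t))$.

\begin{assumption}\label{A}
The functions $f$ and $g$ extend to entire functions. The history $\varphi$ is continuous and agrees near $0$ with a function that is holomorphic at $0$. The solution of $\dot x_0=F(t,x_0)$, $x_0(0)=\varphi(0)$, exists on $[0,T]$.
\end{assumption}

The last condition holds under the one-sided bound on $Df$ used in \cite{KT}. The function $\rho$ is either identically $\infty$ or positive and $1$-Lipschitz. The letter $C$ denotes constants that may change from line to line.

A \emph{formal solution} is a series $\hat x=\sum_{k\ge0}x_k(t)\tau^k$, with coefficients holomorphic on a common domain, that satisfies
\begin{equation}\label{formal}
\partial_t\hat x=F(t,\hat x)+A\sum_{i\ge1}\frac{(-\tau)^i}{i!}\,\partial_t^i\hat x .
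\end{equation}

If $g$ is constant, we write $F(x)$ and define the \emph{reduced vector field} $\hat v=\sum_{k\ge0}v_k(\xi)\tau^k$ by
\begin{equation}\label{red}
\hat v=F+A\sum_{i\ge1}\frac{(-\tau)^i}{i!}\,\mathcal L_{\hat v}^{\,i-1}\hat v,\qquad \mathcal L_{\hat v}h=(Dh)\,\hat v .
\end{equation}
This determines entire functions $v_0=F$, $v_1=-AF,\dots$ recursively. For $\xi\in\C^n$, let $R(\xi)$ be the radius of convergence at $t=0$ of the solution of $\dot x=F(x)$, $x(0)=\xi$. By continuous dependence on the initial value, $R$ is lower semicontinuous. Clearly $\rho(t)=R(x_0(t))$.

\begin{lemma}\label{Lred}
If $g$ is constant, every formal solution satisfies $\partial_t\hat x=\hat v(\hat x,\tau)$.
\end{lemma}

\begin{proof}
If the identity holds modulo $\tau^k$, then $\partial_t^i\hat x=(\mathcal L_{\hat v}^{i-1}\hat v)(\hat x,\tau)$ modulo $\tau^k$ for all $i\ge1$. By \eqref{formal} and \eqref{red}, the identity then holds modulo $\tau^{k+1}$.
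\end{proof}

The Bell numbers are the moments $B_k=e^{-1}\sum_{m\ge0}m^k/m!$ of the Poisson distribution. By H\"older's inequality, $B_k^{1/k}$ is nondecreasing.

\begin{lemma}\label{Lbell}
Let $c>0$ and $m_0\ge0$. As $k\to\infty$,
\[
\Big(\sum_{m\ge1}c^m(m+m_0)^{k-m}\Big)^{1/k}\sim\frac{k}{e\log k}\sim B_k^{1/k}.
\]
\end{lemma}

\begin{proof}
The term $m=\lfloor k/\log k\rfloor$ gives the lower bound for the sum. The terms with $m\le k/\log^2k$ contribute at most $(Ck/\log^2k)^k$. Let $0<\varepsilon<1$. For the remaining $m$ and large $k$, we have $2c/(m+m_0)\le k^{-(1-\varepsilon)}$. Hence the $m$th term is at most
\[
2^{-m}k^{m_0}\max_{u>0}u^kk^{-(1-\varepsilon)u}=2^{-m}k^{m_0}\Big(\frac{k}{e(1-\varepsilon)\log k}\Big)^k .
\]
This proves the first relation. The second follows from it, since $m^{-m}\le1/m!\le e^mm^{-m}$.
\end{proof}

In particular, for $r>0$ and $N=\lceil r\tau^{-1}\log(1/\tau)\rceil$, we have $B_N^{1/N}\tau/r\to1/e$. Therefore
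\begin{equation}\label{least}
B_N(\tau/r)^N=\tau^{(r+o(1))/\tau}\qquad\text{as }\tau\downarrow0 .
\end{equation}

\begin{lemma}\label{Lsum}
Let $0<r<r_1$, $c>0$, $m_0\ge1$, and $\tau_m=r_1/(m+m_0)$. For $m\ge1$, let $h_m$ be holomorphic in $|\tau|<\tau_m$ with $|h_m(\tau)|\le(c|\tau|)^m$. Let $\sum_ka_k\tau^k$ be the formal sum of the Taylor series of the $h_m$. Then the following holds with $C=C(r,r_1,c,m_0)$.

(i) $|a_k|\le CB_kr^{-k}$ for all $k$.

(ii) Let $0<\tau<\tau_0$. Suppose that $|z-\sum_{m\le M}h_m(\tau)|\le(c\tau)^{M+1}$ for all $M\ge0$ with $\tau<\tau_M$. Then $|z-\sum_{k<N}a_k\tau^k|\le CB_N(\tau/r)^N$ for all $N\ge1$.
\end{lemma}

\begin{proof}
The $k$th coefficient of $h_m$ vanishes for $k<m$. By Cauchy's estimate, its modulus is at most $(c\tau_m)^m\tau_m^{-k}=r_1^{-k}(cr_1)^m(m+m_0)^{k-m}$. Lemma \ref{Lbell} gives (i).

For (ii), let $S_N$ denote truncation to degrees below $N$, and put $\varepsilon_m=(c\tau_m)^m(\tau/\tau_m)^N$. Let $M\le N-1$ be maximal with $\tau<\tau_M$. For $m\le M$, the Schwarz lemma gives $|h_m-S_Nh_m|(\tau)\le(N+1)\varepsilon_m$. For $M<m<N$ we have $\tau\ge\tau_m$, so $|S_Nh_m(\tau)|\le N\varepsilon_m$. For $m\ge N$ we have $S_Nh_m=0$. Finally, $(c\tau)^{M+1}\le\varepsilon_{M+1}$, because $M+1=N$ or $\tau\ge\tau_{M+1}$. The error is thus at most $(N+2)\sum_m\varepsilon_m$, and Lemma \ref{Lbell} applies again.
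\end{proof}

\section{Expansion to all orders with respect to the time delay $\tau$}\label{S3}

We approximate $x[\tau]$ by an iteration that gains a factor $\tau$ in each step. The $m$th iterate looks back only $m$ delays. For $t\ge m\tau$, it therefore extends holomorphically to a $\tau$-disc with radius of order $1/m$.

Fix $0<r_1<\rho_T$ and let $\Omega=\{t\in\C:\dist(t,[0,T])<r_1\}$. Then $x_0$ is holomorphic near $\overline\Omega$. Put $J(t)=D_xF(t,x_0(t))$ and
\[
G(t,y,\omega)=F(t,x_0(t)+y)-F(t,x_0(t))-J(t)y+A\omega .
\]
For $t\in\Omega$ and $|y|,|\omega|\le1$, we have
\begin{equation}\label{G}
G(t,0,0)=0,\qquad |D_yG|\le C(|y|+|\omega|),\qquad |D_\omega G|\le C .
\end{equation}
Starting from $y_0=0$, we solve the linear equations
\begin{equation}\label{iter}
\dot y_m(t)=J(t)y_m(t)+G\big(t,\ y_{m-1}(t),\ (x_0+y_{m-1})(t-\tau)-(x_0+y_{m-1})(t)\big)
\end{equation}
for small $|\tau|$ in three settings.

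\begin{itemize}
\item[(R)] \emph{Real iterates $y_m$.} Here $\tau>0$, $t\in[0,T]$, and $y_m(0)=0$. At negative times, $x_0$ is replaced by $\varphi$ and $y_m$ by $0$.
\item[(I)] \emph{Inner iterates $U_m(u,\tau)$.} Here $\tau$ is complex and $t=u\tau$ with real $0\le u<r_1/|\tau|$. The dot means $\tau^{-1}\partial_u$. For $-1\le u\le0$, we put $U_m=0$ and replace $x_0$ by the holomorphic extension of $\varphi$. We also put $U_m(u,0)=0$.
\item[(O)] \emph{Outer iterates $Y_m(t,\tau)$.} Here $\tau$ is complex with $m|\tau|<r_1$, and $t$ lies in the convex set $\Omega_m=\Omega\cap(\Omega+m\tau)$. The function $x_0$ is the holomorphic one. The initial condition, at the point $m\tau\in\Omega_m$, is $Y_m(m\tau,\tau)=U_m(m,\tau)$.
\end{itemize}

Setting (O) makes sense because $t\in\Omega_m$ implies $[t-\tau,t]\subset\Omega_{m-1}$. By variation of constants, $U_m$ is holomorphic in $\tau$ and $Y_m$ is holomorphic in $(t,\tau)$. Let $\|y\|_m$ be the supremum of $|y|+|\dot y|$ over the domains of the $m$th iterates, in all settings that apply to the given $\tau$.

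\begin{lemma}\label{Liter}
There are $c$ and $m_0$ such that, with $\tau_m=r_1/(m+m_0)$, the following holds.

(i) Let $|\tau|<\tau_m$. Then $U_m(u,\tau)=Y_m(u\tau,\tau)$ for $u\ge m$. If $\tau>0$, then also $y_m(t)=Y_m(t,\tau)$ for $m\tau\le t\le T$.

(ii) $\|y_m-y_{m-1}\|_m\le(c|\tau|)^m$ for $|\tau|<\tau_0$ and $m\ge1$.

(iii) For $0<\tau<\tau_0$, the solution $x[\tau]$ exists on $[0,T]$, and there $|x[\tau]-x_0-y_M|\le(c\tau)^{M+1}$ for all $M\ge0$.
\end{lemma}

\begin{proof}
(i) We use induction on $m$. For $u\ge m$, both $u$ and $u-1$ are at least $m-1$. Hence $U_m$ and $Y_m$ solve the same equation along the ray, with the same value at $u=m$. The argument for $y_m$ is identical, since (R) and (I) coincide on their common domain.

(ii) Every point of a domain is reached from $0$ along a path of bounded length. In (O), this path is the inner segment $[0,m\tau]$ followed by a segment in $\Omega_m$. By (i), the difference $y_m-y_{m-1}$ is continuous along it. Gronwall's inequality therefore bounds $\|y_m-y_{m-1}\|_m$ by $C$ times the supremum of the difference of the $G$-terms, with $C$ independent of $m$ and $\tau$.

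The function $x_0$ is Lipschitz, also when continued by $\varphi$. Hence $\|y_1\|_1\le c_1|\tau|$. Suppose that $y_{m-1}$ and $y_m$ have norms at most $2c_1|\tau|$. Then the last two arguments of $G$ are $O(|\tau|)$. From \eqref{G} and $|z(t-\tau)-z(t)|\le|\tau|\sup|\dot z|$, we obtain
\begin{equation}\label{contr}
\|y_{m+1}-y_m\|_{m+1}\le c_2|\tau|\,\|y_m-y_{m-1}\|_m .
\end{equation}
If $m_0$ is so large that $c_2\tau_0\le1/2$, the bound $2c_1|\tau|$ persists. Thus (ii) holds with $c=\max(2c_1,c_2)$.

(iii) The real iterates converge in $C^1$ to a function $y$, and $x_0+y$ solves \eqref{dde}. The solution is unique because $f$ is locally Lipschitz. Summing \eqref{contr} gives the estimate.
\end{proof}

\begin{theorem}\label{Tstate}
Under Assumption \ref{A}, there is a formal solution $\hat x=\sum x_k\tau^k$ on the set $\{\dist(t,[0,T])<\rho_T\}$ with the following properties.

(i) If $r>0$, $\eta\ge0$, and $r+\eta<\rho_T$, then $|x_k(t)|\le CB_kr^{-k}$ for all $k$ and $\dist(t,[0,T])\le\eta$.

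(ii) If $0<t_0\le T$ and $0<r<\min(\rho_T,t_0)$, then there are $C,\tau_0>0$ such that
\begin{equation}\label{rem}
\max_{t_0\le t\le T}\Big|x[\tau](t)-\sum_{k<N}x_k(t)\tau^k\Big|\le CB_N\Big(\frac\tau r\Big)^N\qquad\text{for all }N\ge1,\ 0<\tau<\tau_0 .
\end{equation}
For small $\tau$ and a suitable $N=N(\tau)$, the left-hand side is at most $\tau^{r/\tau}$.
\end{theorem}

\begin{proof}
Put $h_m=Y_m(t,\cdot)-Y_{m-1}(t,\cdot)$. Since $h_m=O(\tau^m)$, the Taylor series of $x_0+Y_m$ at $\tau=0$ converge formally to a series $\hat x$. It does not depend on $r_1$, and by \eqref{iter} it is a formal solution.

For (i), choose $r_1>r+\eta$. The function $h_m$ is holomorphic in $|\tau|<(r_1-\eta)/(m+m_0)$, so Lemma \ref{Lsum}(i) applies.

For (ii), choose $r<r_1<\min(\rho_T,t_0)$. If $\tau<\tau_M$, then $M\tau<t_0$, and hence $y_M=Y_M$ on $[t_0,T]$. By Lemma \ref{Liter}(iii), we may apply Lemma \ref{Lsum}(ii) to $z=x[\tau](t)-x_0(t)$. The last assertion follows from \eqref{least}, used with a slightly larger $r$.
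\end{proof}

Thus $k!\,x_k(t)$ is the $k$th Peano derivative of $\tau\mapsto x[\tau](t)$ at $\tau=0$, for every $t\in(0,T]$. The next result needs no analyticity of the history, and its constants do not depend on time.

\begin{theorem}\label{Tode}
Let $f$ be entire, $g$ constant, $K\subset\C^n$ compact, and $0<r<\min_KR$.

(i) $\max_K|v_k|\le CB_kr^{-k}$ for all $k$.

(ii) For each $\ell>r$, there are $C,\tau_0>0$ with the following property. If $0<\tau<\tau_0$ and a continuous function $x:[t-\ell,t]\to K$ solves the delay equation on $[t-\ell+\tau,t]$, then
\[
\Big|\dot x(t)-\sum_{k<N}v_k(x(t))\tau^k\Big|\le CB_N\Big(\frac\tau r\Big)^N\qquad\text{for all }N\ge1 .
\]
\end{theorem}

\begin{proof}
Choose $r<r_1<\min_KR$, with $r_1<\ell$ in case (ii). For $\xi\in K$, let $x_0$ be the undelayed solution with $x_0(0)=\xi$. It is bounded on $\Omega=\{|t|<r_1\}$, uniformly in $\xi$. We perform iteration (O) on this disc, with the initial condition $Y_m(0,\tau)=0$. Estimate \eqref{contr} holds as before, uniformly in $\xi$.

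The formal limit is a formal solution with value $\xi$ at $t=0$. By Lemma \ref{Lred}, its derivative there is $\hat v(\xi,\tau)$. Lemma \ref{Lsum}(i) with $h_m=\dot Y_m(0,\cdot)-\dot Y_{m-1}(0,\cdot)$ proves (i).

For (ii), let $t=0$ and $\xi=x(0)$. The equation gives $|\dot x|\le C$ on $[-\ell+\tau,0]$, and then $\dot x=F(x)+O(\tau)$ on $[-r_1,0]$. By Gronwall's inequality, $y=x-x_0$ is $O(\tau)$ in $C^1[-r_1,0]$. It satisfies $y(0)=0$ and is a fixed point of \eqref{iter}. The estimate behind \eqref{contr} now gives $|\dot y-\dot Y_M|\le(c\tau)^{M+1}$ on $(-r_1+M\tau,0]$. Apply Lemma \ref{Lsum}(ii) to $z=\dot y(0)$.
\end{proof}

\section{Divergence of the expansion}\label{S4}

We use two classical facts.

\begin{itemize}
\item[(D)] Suppose that a smooth function on an interval satisfies $|\psi^{(l)}|\le C^{l+1}l!\log^l(l+2)$ for all $l$. If it vanishes to infinite order at a point, it is zero (Denjoy--Carleman, \cite[Theorem 1.3.8]{Ho}).
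\item[(B)] A smooth function of two real variables is real analytic if its $l$th derivatives in two fixed independent directions are bounded by $C^{l+1}l!$ for all $l$ (Bernstein; see \cite{Br}).
\end{itemize}

\begin{theorem}\label{Tdiv}
Let Assumption \ref{A} hold. If $A$ is invertible and $x_0$ is not entire, then $\sum x_k(t)\tau^k$ has radius of convergence zero for all $t$ in a residual subset of $[0,T]$.
\end{theorem}

\begin{proof}
The sets $\{t\in[0,T]:|x_k(t)|\le C^{k+1}\text{ for all }k\}$, $C\in\mathbb N$, are closed. It suffices to show that they have empty interior. Suppose that one of them contains an interval $[t_1-\eta,t_1+\eta]$, where $0<\eta<\rho_T$. We prove that $x_0$ is entire.

(i) \emph{The sum is jointly analytic.} On the disc $|t-t_1|\le\eta$, Theorem \ref{Tstate} gives $|x_k|\le C^{k+1}k^k$. The two-constants theorem on the two half-discs yields
\[
|x_k(t)|\le C^{k+1}k^{Ck|\operatorname{Im}t|}\qquad\text{for }|t-t_1|\le\eta/2 .
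\]
We apply Cauchy's estimate on discs with radius proportional to $1/\log(k+2)$. For real $t$ near $t_1$, it gives
\[
|x_k^{(l)}(t)|\le C^{k+l+1}\,l!\,\log^l(k+2).
\]
For $l\ge1$ we have $\log(k+2)\le\log(l+2)+k/l$, and hence $\log^l(k+2)\le e^k\log^l(l+2)$. Consequently, for some $\varepsilon>0$, the sum $X(t,\tau)=\sum x_k(t)\tau^k$ is smooth in $t$, is holomorphic in $|\tau|<\varepsilon$, and satisfies $|\partial_t^lX|\le C^{l+1}l!\log^l(l+2)$.

By Cauchy's estimate in $\tau$, the function $\tau\mapsto X(t-\tau,\tau)$ obeys the bounds in (D) for small real $\tau$. By \eqref{formal}, it has the same Taylor series at $0$ as
\[
Z(t,\tau)=A^{-1}\big(\partial_tX+f(X)-g(t)\big).
\]This function is bounded and holomorphic in $|\tau|<\varepsilon$. So (D) gives $X(t-\tau,\tau)=Z(t,\tau)$ for real $(t,\tau)$ near $(t_1,0)$. Therefore both $\partial_\tau^lX$ and $(\partial_\tau-\partial_t)^lX$ are bounded by $C^{l+1}l!$. By (B), $X$ is analytic near $(t_1,0)$.

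(ii) \emph{Backward continuation.} Translate time so that $t_1=0$. After decreasing $\varepsilon$, the function $X$ is holomorphic in the bidisc $|t|,|\tau|<2\varepsilon$. Since $f$ and $g$ are entire, the functions
\[
Z_0=X,\qquad Z_{l+1}=A^{-1}\big(\partial_tZ_l+f(Z_l)-g(t-l\tau)\big)
\]
are all holomorphic in this same bidisc. As germs at the origin, $Z_l(t,\tau)=X(t-l\tau,\tau)$.

Let $P_k(t,\tau)$ be the homogeneous part of $X$ of degree $k$. Cauchy's estimate for $\tau\mapsto Z_l(u\tau,\tau)$ gives $|P_k(u-l,1)|\le C_l\varepsilon^{-k}$ for $|u|\le1$. Hence, for each $m\ge1$,
\[
\max_{-m\le u\le0}|P_k(u,1)|\le C_m'\varepsilon^{-k}\qquad\text{for all }k .
\]
The coefficient of $u^k$ in $P_k(u,1)$ is $x_0^{(k)}(0)/k!$. By Chebyshev's extremal property, each of its components is at most $(4/m)^kC_m'\varepsilon^{-k}$ in modulus. Thus $x_0$ has radius of convergence at least $m\varepsilon/4$, for every $m$.
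\end{proof}

\begin{example}
The hypothesis on $x_0$ cannot be dropped. For the equation $\dot x=x(t-\tau)$ with $\varphi=1$, considered in \cite{KT}, we have
\[
x[\tau](t)=\sum_{0\le m\le1+t/\tau}\frac{(t-(m-1)\tau)^m}{m!}.
\]
The sum over all $m$ is holomorphic in $|\tau|<1/e$ and differs from $x[\tau](t)$ by $O((e\tau)^{t/\tau})$. Hence \eqref{series} converges. Some hypothesis on $A$ is needed too, as $A=0$ shows.
\end{example}

\section{Exact growth for scalar equations}\label{S5}

In this section, $n=1$, $A=a\neq0$, $g$ is constant, and $f$ is a polynomial of degree $d\ge2$. We put $p=1/(d-1)$, so that $dp=p+1$. We write $(p)_m=p(p+1)\cdots(p+m-1)$.

\begin{theorem}\label{Texact}
In this setting, $R(\xi)<\infty$ whenever $F(\xi)\ne0$, and
\[
\limsup_{k\to\infty}\big(|v_k(\xi)|/B_k\big)^{1/k}=1/R(\xi)
\]
for all $\xi\in\C$ outside a polar set, in particular for almost all real $\xi$. Under Assumption \ref{A}, moreover,
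\begin{equation}\label{pointwise}
\limsup_{k\to\infty}\big(|x_k(t)|/B_k\big)^{1/k}\ge1/\rho(t)\qquad\text{for almost all }t\in[0,T],
\end{equation}
and \eqref{main} holds, both in $L^2(0,T)$ and in $C[0,T]$.
\end{theorem}

The difficulty is to exclude cancellation. Close to a singularity of $x_0$, and in a suitable complex direction, the equation resembles a model in which all coefficients are nonnegative. We first prove the lower bound there. The maximum principle then carries it back to the real axis.

\subsection{The local type of a series}

For a series $\hat u=\sum u_k\tau^k$ with coefficients holomorphic in a plane domain, define
\[
\type_\zeta\hat u=\lim_{\delta\downarrow0}\ \limsup_{k\to\infty}\Big(\sup_{|\zeta'-\zeta|<\delta}|u_k(\zeta')|/B_k\Big)^{1/k}.
\]
The Brelot--Cartan theorem and Hartogs' lemma \cite[Section 3.4]{Ra}, applied to $k^{-1}\log(|u_k|/B_k)$, give the following fact.

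\begin{itemize}
\item[(P)] Suppose that the type is finite at every point. Then $\zeta\mapsto\log\type_\zeta\hat u$ is subharmonic or identically $-\infty$. Moreover, $\type_\zeta\hat u=\limsup_k(|u_k(\zeta)|/B_k)^{1/k}$ outside a polar set.
\end{itemize}
Polar sets have length zero. By Theorem \ref{Tode} and the lower semicontinuity of $R$,
\begin{equation}\label{upper}
\type_\xi\hat v\le1/R(\xi).
\end{equation}

It is convenient to remove the term $i=1$ from \eqref{red}. Put $\sigma=-\tau/(1+a\tau)$, and regard $\hat w=(1+a\tau)\hat v$ as a series $\sum w_k(\xi)\sigma^k$. Then $\hat w=F+a\sum_{i\ge2}\sigma^i\mathcal L_{\hat w}^{i-1}\hat w/i!$. As in Lemma \ref{Lred}, it follows that $\hat w(\xi,\sigma)=\dot x(0)$ for the formal solution of
\begin{equation}\label{adv}
\dot x=F(x)+a\sum_{i\ge2}\frac{\sigma^i}{i!}\,x^{(i)},\qquad x(0)=\xi .
\end{equation}

\begin{lemma}\label{Ltype}
(i) $\type_\xi\hat w\le\type_\xi\hat v$.

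(ii) If $\hat x$ is a formal solution and $\dot x_0(t)\ne0$, then $\type_{x_0(t)}\hat v\le\type_t\hat x$.
\end{lemma}

\begin{proof}
Suppose that $\type_\zeta\hat u<1/r$. Put $H_K=\sum_{k\le K}u_k\tau^k$ and $\varepsilon_K=rB_K^{-1/K}$. On a disc $D$ about $\zeta$ and for some $q<1$, we have
\[
\sup_{D\times\{|\tau|\le\varepsilon_K\}}|H_K-u_0|\le C\sum_{k=1}^Kq^k\big(B_k^{1/k}/B_K^{1/K}\big)^k .
\]
This tends to $0$ as $K\to\infty$, by dominated convergence.

(i) Take $\hat u=\hat v$. As a function of $\sigma$, $(1+a\tau)H_K$ is uniformly bounded for $|\sigma|\le(1-o(1))\varepsilon_K$. It agrees with $\hat w$ modulo $\sigma^{K+1}$. Cauchy's estimate for $w_K$ gives $\type_\xi\hat w\le1/r$.

(ii) Take $\hat u=\hat x$. Let $K$ be large, $|\tau|\le\varepsilon_K$, and $\xi$ in a fixed small disc about $x_0(t)$. By Rouch\'e's theorem, $H_K(\vartheta,\tau)=\xi$ has a unique solution $\vartheta_K(\xi,\tau)$ near $t$, which is holomorphic. The functions $\partial_tH_K(\vartheta_K(\xi,\tau),\tau)$ are uniformly bounded. By Lemma \ref{Lred}, they agree with $\hat v$ modulo $\tau^{K+1}$. Cauchy's estimate for $v_K$ completes the proof.
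\end{proof}

\subsection{A model with nonnegative coefficients}

We work with formal power series in $(t,\sigma)$. The relation $y\ll z$ means that each coefficient of $y$ is at most the corresponding coefficient of $z$. Let $s=1-t$ and $\alpha>0$, and put
\[
E(\lambda)=\alpha\sum_{i\ge2}\frac{\sigma^i\lambda^{i-1}}{i!},\qquad E=E(\partial_t),\qquad e_m=E^ms^{-p}.
\]
For $\theta\ge1$, consider
\begin{equation}\label{model}
\dot y=\theta p\big[(s^{-p}+y)^d-s^{-pd}\big]+E\,\partial_t(\theta s^{-p}+y),\qquad y|_{t=0}=0 .
\end{equation}
The operator $E\partial_t$ preserves the total degree in $(t,\sigma)$. Hence \eqref{model} determines $y$ recursively, and all coefficients of $y$ are nonnegative. Let $\pi_k(\theta)$ be the coefficient of $\sigma^k$ in $\dot y|_{t=0}$.

Define $\beta_{m,k}$ by $(e^\zeta-1-\zeta)^m=\sum_k\beta_{m,k}\zeta^k$. The coefficient of $\sigma^k$ in $\sum_{m\ge1}\dot e_m|_{t=0}$ is then
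\[
\ell_k=\sum_{1\le m\le k/2}\alpha^m\beta_{m,k}\,(p)_{k-m+1}.
\]
For $m=\lfloor k/\log k\rfloor$, we have
\begin{equation}\label{chain}
\beta_{m,k}\,(k-m)!\ge B_ke^{-o(k)} .
\end{equation}
Indeed, write $k$ as a sum of $m$ integers $i_\nu$ that differ by at most one. Then
\[
\beta_{m,k}\ge\prod_\nu\frac1{i_\nu!}=\Big(\frac e{\log k}\Big)^ke^{o(k)},\qquad (k-m)!\ge k!\,k^{-m}\ge\Big(\frac k{e^2}\Big)^k,
\]
and Lemma \ref{Lbell} gives \eqref{chain}.

The next lemma shows that the nonlinearity changes the coefficients by very little.

\begin{lemma}\label{Lmodel}
There are $C$ and $k_0$, depending only on $d$, such that for all $k\ge k_0$ and $\alpha>0$,
\[
\ell_k\le\pi_k(1)\qquad\text{and}\qquad\pi_k(1+1/\log k)\le\exp(C\log^dk)\,\ell_k .
\]
\end{lemma}

\begin{proof}
(i) \emph{Decomposition.} Write $y=\sum_{m\ge1}y_m$, where $y_m$ is homogeneous of degree $m$ in $\alpha$. Put $y_0=s^{-p}$ and $\gamma=\theta(p+1)$. Then $y_m|_{t=0}=0$ for $m\ge1$, and
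\begin{equation}\label{ym}
\dot y_1-\frac\gamma s\,y_1=\theta\dot e_1,\qquad
\dot y_m-\frac\gamma s\,y_m=E\dot y_{m-1}+\theta p\sum{}'\,y_{m_1}\cdots y_{m_d}\quad(m\ge2).
\end{equation}
The sum runs over $m_1+\dots+m_d=m$ with $0\le m_i<m$. Dropping nonnegative terms gives $\dot y_m\gg\dot e_m$, which proves the first inequality.

From now on, $\theta=1+1/\log k$, and $k$ is so large that $\gamma\le p+3/2$. We write $\ll_k$ for the comparison of the coefficients of total degree at most $k+1$. This relation is preserved by products of nonnegative series, by $E\partial_t$, and by solving $\dot y-\gamma y/s=h$, $y|_{t=0}=0$.

(ii) \emph{Products.} Coefficientwise in $\sigma$,
\[
e_m=\frac1{\Gamma(p)}\int_0^\infty e^{-\lambda s}\lambda^{p-1}E(\lambda)^m\,d\lambda .
\]
A product of $d$ such integrals is the Laplace transform of a convolution. In it we substitute $\lambda_i=u_i\lambda$ with $\sum u_i=1$, and use $E(u_i\lambda)\ll u_iE(\lambda)$. Dirichlet's integral and $dp=p+1$ give, for $m=\sum m_i\ge1$,
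\begin{equation}\label{prod}
e_{m_1}\cdots e_{m_d}\ll\frac{(p)_{m_1}\cdots(p)_{m_d}}{(p)_{m+1}}\,\dot e_m\ll\frac Cm\,\frac{m_1!\cdots m_d!}{m!}\,\dot e_m .
\end{equation}
For the second step, note that $(p)_i/i!$ is at most $1$ and is comparable to $(i+1)^{p-1}$, and that some $m_i$ is at least $m/d$.

(iii) \emph{The linear equation.} The series $e_m$ is a nonnegative combination of terms $\sigma^is^{-\mu}$ with $\mu\in p+m+\mathbb N_0$. So we consider $\dot y-\gamma y/s=\partial_ts^{-\mu}$, $y(0)=0$. If $\mu\ge p+m$ and $m\ge2$, its solution is
\[
y=\frac\mu{\mu-\gamma}\,(s^{-\mu}-s^{-\gamma})\ll\frac{m+1}{m-3/2}\,s^{-\mu}\ll\frac{m+10}m\,s^{-\mu}.
\]
For the remaining exponent $\mu=p+1$, write $y=\sum_l\kappa_l(\mu)_lt^l/l!$. Then
\[
\kappa_0=0,\qquad \kappa_{l+1}=\Big(1+\frac{\gamma-\mu}{l+\mu}\Big)\kappa_l+\frac\mu{l+\mu}.
\]
Since $0\le\gamma-\mu\le2/\log k$, we get $\kappa_l\le C\log k$ for $l\le k+1$. Hence $y_1\ll_kLe_1$ with $1\le L\le C\log k$.

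(iv) \emph{Induction.} For a number $\Lambda\ge L$ to be chosen, we claim that
\begin{equation}\label{claim}
y_m\ll_k\frac L\Lambda\,\frac{(\Lambda)_m}{m!}\,e_m\qquad\text{for all }m\ge1 .
\end{equation}
The case $m=1$ is (iii). Let $\Sigma_i(m)$ be the sum of $(\Lambda)_{m_1}\cdots(\Lambda)_{m_i}$ over all positive integers with $m_1+\dots+m_i=m$. The sequence $(\Lambda)_l$ is log-convex, so $(\Lambda)_l(\Lambda)_{m-l}\le\Lambda(\Lambda)_{m-1}$ for $0<l<m$. This settles the case $i=2$ of the estimate
\[
\Sigma_i(m)\le\Lambda^{i-1}\frac{m-1}{\Lambda+m-1}\,(\Lambda)_m\qquad(i\ge2).
\]
The other cases follow by induction on $i$, because $\Sigma_{i+1}(m)=\sum_l\Sigma_i(l)(\Lambda)_{m-l}\le\Lambda^{i-1}\Sigma_2(m)$.

Now let $m\ge2$, and assume \eqref{claim} for all smaller indices. Insert it in \eqref{ym}, and group the products by the number $i$ of nonzero indices. By \eqref{prod} and (iii), $y_m$ is dominated by the right-hand side of \eqref{claim} times
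\[
\frac{m+10}{\Lambda+m-1}+\frac Cm\sum_{i=2}^d\Big(\frac L\Lambda\Big)^{i-1}\frac{\Sigma_i(m)}{(\Lambda)_m}\le\frac{m+10+C_1L^{d-1}}{\Lambda+m-1}.
\]
Here $C_1\ge1$ depends only on $d$. The choice $\Lambda=11+C_1L^{d-1}$ proves \eqref{claim}.

Finally, $(\Lambda)_m/m!\le(m+1)^\Lambda$, and only indices $m\le k/2$ contribute to $\pi_k$. Thus $\pi_k(\theta)\le k^\Lambda\ell_k$ with $\Lambda\le C\log^{d-1}k$.
\end{proof}

\subsection{The type of the reduced vector field}

\begin{proposition}\label{Ptype}
For all $\xi\in\C$, we have $\type_\xi\hat v=1/R(\xi)$. If $F(\xi)\neq0$, then $R(\xi)<\infty$.
\end{proposition}

\begin{proof}
(i) \emph{A coordinate at infinity.} Let $F_d$ be the leading coefficient of $F$. For large $|\xi|$, the function
\[
\Theta(\xi)=\int_\xi^\infty\frac{dx}{F(x)}=\frac p{F_d}\,\xi^{1-d}\big(1+O(1/\xi)\big)
\]
is holomorphic. Hence there is a local coordinate $z$ at $\xi=\infty$ with $\Theta=z^{d-1}$. Its inverse has the form $\xi=\Xi(z)=c_0z^{-1}\chi_0(z)$, where $c_0^{d-1}=p/F_d$, the function $\chi_0$ is holomorphic at $0$, and $\chi_0(0)=1$.

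Along undelayed solutions, $\Theta$ has time derivative $-1$. For small $z\ne0$, the solution starting at $\Xi(z)$ is therefore
\begin{equation}\label{blow}
x(t)=\Xi\big(z(1-t/z^{d-1})^p\big).
\end{equation}
It is holomorphic in the disc $|t|<2|z|^{d-1}$, slit radially outward from $z^{d-1}$, and it is unbounded at $z^{d-1}$. In particular,
\begin{equation}\label{Rinf}
R(\Xi(z))=|z|^{d-1}.
\end{equation}
A nonconstant entire solution would be unbounded, and so would pass through such a point $\Xi(z)$. This is impossible, which proves the second assertion.

(ii) \emph{Rescaling.} Consider \eqref{adv} with $\xi=\Xi(z)$. Put $x=c_0z^{-1}X$, and measure $t$ and $\sigma$ in the unit $z^{d-1}$. The equation becomes
\[
\dot X=F_z(X)+E\dot X,\qquad \alpha=az^{d-1},\qquad F_z(X)=c_0^{-1}z^dF(c_0X/z).
\]
Here $F_z$ is a polynomial in $(z,X)$ that reduces to $pX^d$ at $z=0$. For $k\ge1$, the coefficient of $\sigma^k$ in $\dot X(0)$ is
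\begin{equation}\label{Psi}
\Psi_k(z)=c_0^{-1}z^{d+(d-1)k}\,w_k(\Xi(z)).
\end{equation}
It is a polynomial in $z$ and $X(0)=\chi_0(z)$. So all $\Psi_k$ are holomorphic in a common disc about $z=0$.

By \eqref{blow}, the rescaled undelayed solution is $X_0=s^{-p}\chi_0(zs^p)$. The difference $y=X-X_0$ solves
\begin{equation}\label{true}
\dot y=\sum_{i=1}^dq_iy^i+E\,\partial_t(X_0+y),\qquad y|_{t=0}=0,
\end{equation}
where
\[
q_i=\frac{F_z^{(i)}(X_0)}{i!}=p\binom di s^{-p(d-i)}\chi_i(zs^p).
\]
The $\chi_i$ are holomorphic at $0$, with $\chi_i(0)=1$ and $\chi_d\equiv1$.

(iii) \emph{Comparison with the model.} Let $\mu>0$, and let $\chi$ be one of the $\chi_i$. In the disc $|t|\le2$ slit along $[1,2]$, we have $|s^{-\mu}(\chi(zs^p)-1)|\le C|z||s|^{-\mu}$. As in \cite{FO}, we apply Cauchy's formula on the contour formed by the circle $|s|=1/(2l+2)$, the two sides of the slit, and the circle $|t|=2$. It shows that the $l$th Taylor coefficient of $s^{-\mu}(\chi(zs^p)-1)$ is at most $C|z|(l+1)^{\mu-1}$ in modulus. The $l$th coefficient of $s^{-\mu}$ is comparable to $(l+1)^{\mu-1}$.

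Let $\mathbf c$ be the family of all Taylor coefficients of $X_0,q_1,\dots,q_d$, and let $\mathbf c^0\ge0$ be its value at $z=0$. We have shown that
\[
|\mathbf c-\mathbf c^0|\le\delta\,\mathbf c^0\quad\text{componentwise, with }\delta=C|z| .
\]
Choose the argument of $z$ so that $\alpha>0$. By the recursion in \eqref{true}, $\Psi_k(z)=\Pi_k(\mathbf c)$, where $\Pi_k$ is a polynomial with nonnegative coefficients that depend on $\alpha$. By \eqref{model}, $\pi_k(\theta)=\Pi_k(\theta\mathbf c^0)$. Therefore
\[
|\Psi_k(z)-\pi_k(1)|\le\pi_k(1+\delta)-\pi_k(1).
\]
The function $\log\pi_k$ is convex in $\log\theta$. For $\delta\le1/\log k$, Lemma \ref{Lmodel} thus gives
\[
\pi_k(1+\delta)\le\exp(C\delta\log^{d+1}k)\,\pi_k(1).
\]
Now take $z=z_k$ with $|z_k|=(\log k)^{-d-2}$. For large $k$, we obtain $|\Psi_k(z_k)|\ge\pi_k(1)/2\ge\ell_k/2$.

In $\ell_k$, we keep only the term $m=\lfloor k/\log k\rfloor$. For it, $\alpha^m=e^{-o(k)}$ and $(p)_{k-m+1}\ge p\,(k-m)!$. By \eqref{chain} and the maximum principle,
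\[
\max_{|z|=\varepsilon}|\Psi_k(z)|\ge B_ke^{-o(k)}\qquad\text{for every small }\varepsilon>0 .
\]
By \eqref{Psi} and compactness, the circle $|z|=\varepsilon$ contains a point with $\type_{\Xi(z)}\hat w\ge|z|^{1-d}$. By Lemma \ref{Ltype}(i), the same inequality holds for $\hat v$.

(iv) \emph{Propagation.} Put $h(\xi)=\log\type_\xi\hat v$. By (P), \eqref{upper}, and \eqref{Rinf}, the function $h(\Xi(z))+(d-1)\log|z|$ is subharmonic and nonpositive in a punctured disc. By (iii), it attains the value $0$, so it vanishes identically. Thus $h=-\log R$ near infinity.

Now let $\xi$ be arbitrary. If $F(\xi)=0$, then \eqref{upper} gives the claim. Otherwise, let $x(t)$ be the undelayed solution starting at $\xi$. Choose a singular point $t_*$ on the boundary of its disc of convergence $D$. On the radius $[0,t_*)$, we have $R(x(t))=|t_*-t|$. Since $R$ is bounded away from zero on bounded sets, $x(t)\to\infty$ as $t\to t_*$ along this radius.

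Apply \eqref{blow} at a point $t'$ of the radius close to $t_*$. The only singular point on the circle of convergence at $t'$ is $t'+z^{d-1}$, so this point is $t_*$. Hence $x$ extends holomorphically to the union of $D$ and a small disc about $t_*$ that is slit radially outward.

If $t$ is sufficiently near a point of the open radius $(0,t_*)$, this union contains the open disc with centre $t$ and radius $|t_*-t|$. So $R(x(t))\ge|t_*-t|$ on a connected open neighbourhood of $(0,t_*)$. On this neighbourhood, $h(x(t))+\log|t_*-t|$ is subharmonic and nonpositive. It vanishes on the radius near $t_*$, and therefore everywhere. By upper semicontinuity,
\[
h(\xi)\ge\limsup_{t\to0}h(x(t))\ge-\log|t_*|=-\log R(\xi).
\]
Together with \eqref{upper}, this proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Texact}]
The assertions on $\hat v$ follow from Proposition \ref{Ptype} and (P). Theorem \ref{Tstate}(i) gives the inequality $\le$ in \eqref{main}, for both norms. If $x_0$ is constant, then $\rho\equiv\infty$ and nothing remains to be shown.

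Otherwise, $\dot x_0$ has no zero. Lemma \ref{Ltype}(ii) then yields
\begin{equation}\label{typex}
\type_t\hat x\ge1/\rho(t)\qquad\text{for all }t\in[0,T].
\end{equation}
By Theorem \ref{Tstate}(i), the type of $\hat x$ is finite near $[0,T]$. So (P) gives \eqref{pointwise}.

Suppose that the upper limit in \eqref{main} is less than $1/r$. Then $\sum_kr^k|x_k(t)|/B_k$ converges almost everywhere. By \eqref{pointwise} and the continuity of $\rho$, we get $\rho_T\ge r$. This proves \eqref{main} in $L^2(0,T)$, and hence also in $C[0,T]$.
\end{proof}

\begin{remark}
Letting $\tau\downarrow0$ in \eqref{rem} gives $|x_N|\le CB_Nr^{-N}$ on $[t_0,T]$. In the present setting and for $t_0<T$, estimate \eqref{rem} therefore fails for every $r>\min_{[t_0,T]}\rho$.
\end{remark}

\begin{example}
For $\dot x+x^3=x(t-\tau)$ with $\varphi\equiv1/\sqrt2$, the undelayed solution is $x_0=(1+e^{-2t})^{-1/2}$. Its singularities nearest to $[0,T]$ are $\pm i\pi/2$. For every $T$, the upper limit in \eqref{main} equals $2/\pi$.
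\end{example}

\section{Optimization of the time delay}\label{S6}

The cost in \eqref{cost} involves the initial layer, which \eqref{rem} does not cover. The inner iterates account for it.

\begin{theorem}\label{Tcost}
Let Assumption \ref{A} hold, and let $x_d:\R\to\R^n$ extend to an entire function. Then there are real numbers $j_k$ with $|j_k|\le C_rB_kr^{-k}$ for every $0<r<\rho_T$. If $0<r<\min(\rho_T,T)$, there are $C,\tau_0>0$ such that
\[
\Big|j(\tau)-\sum_{k<N}j_k\tau^k\Big|\le CB_N\Big(\frac\tau r\Big)^N\qquad\text{for all }N\ge1,\ 0<\tau<\tau_0 .
\]
\end{theorem}

\begin{proof}
Let $Q(t,y)$ be the holomorphic extension of $\frac12|x_0(t)+y-x_d(t)|^2$. For $|\tau|<\tau_m$, define the holomorphic function
\[
\Phi_m(\tau)=\tau\int_0^mQ(u\tau,U_m(u,\tau))\,du+\int_{m\tau}^TQ(t,Y_m(t,\tau))\,dt .
\]
By Lemma \ref{Liter}(i) and Cauchy's theorem in $\Omega_{m-1}$, the function $\Phi_{m-1}$ is given by the same two integrals with $U_{m-1}$ and $Y_{m-1}$ inserted. Hence $|\Phi_m-\Phi_{m-1}|\le(c|\tau|)^m$ after enlarging $c$. Let $\sum j_k\tau^k$ be the formal limit of the $\Phi_m$. Lemma \ref{Lsum}(i) bounds its coefficients.

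If $r_1<T$ and $0<\tau<\tau_M$, then $\Phi_M(\tau)=\int_0^TQ(t,y_M(t))\,dt$. Lemmas \ref{Liter}(iii) and \ref{Lsum}(ii) now give the remainder estimate.
\end{proof}

This yields optimality conditions of every order at the endpoint $\tau=0$. If the first nonzero $j_k$ with $k\ge1$ is positive, then $\tau=0$ is a strict local minimizer. If it is negative, then $\tau=0$ is not a local minimizer. If all these coefficients vanish, then \eqref{least} gives $|j(\tau)-j(0)|\le\tau^{r/\tau}$ for $r<\min(\rho_T,T)$ and small $\tau$.

\begin{corollary}
In the setting of Section \ref{S5}, let Assumption \ref{A} hold and let $x_0$ be nonconstant. For almost every horizon $T'\in(0,T)$ and every entire target $x_d$, the following is true for all $c\in\R$ with at most one exception. The coefficients of the cost with horizon $T'$ and target $x_d+c$ satisfy
\[
\limsup_{k\to\infty}\big(|j_k|/B_k\big)^{1/k}\ge1/\rho(T')>0 .
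\]
\end{corollary}

\begin{proof}
Up to a constant, the costs for two values of $c$ differ by a nonzero multiple of $\int_0^{T'}x[\tau]\,dt$. By Theorem \ref{Tcost}, this integral has an expansion $\sum I_k(T')\tau^k$ with a Bell number bound. By \eqref{rem}, $I_k(T')=I_k(T)-\int_{T'}^Tx_k\,dt$.

Hence the $I_k$ are holomorphic near $[0,T]$, and their series has finite type there. By Cauchy's estimate and \eqref{typex}, this type is at least $1/\rho(T')$. By (P), $\limsup_k(|I_k(T')|/B_k)^{1/k}\ge1/\rho(T')$ for almost every $T'$. For such $T'$, the asserted inequality cannot fail for two values of $c$.
\end{proof}

\section{Extension to nonlinear delay terms}\label{S7}

Consider
\[
\dot x(t)=H\big(t,\ x(t),\ x(t-\tau)-x(t)\big)
\]
with an entire function $H$ that is real on real arguments. Put $F(t,x)=H(t,x,0)$. In \eqref{formal} and \eqref{red}, the sum over $i$ now becomes the last argument of $H$. The function
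\[
G(t,y,\omega)=H(t,x_0(t)+y,\omega)-F(t,x_0(t))-J(t)y
\]
again satisfies \eqref{G}, which is all that the iteration required. So Theorems \ref{Tstate} and \ref{Tcost} remain valid with the same proofs. For autonomous $H$, so do Lemma \ref{Lred} and Theorem \ref{Tode}. The exact rate extends to the delayed logistic equation.

\begin{proposition}
The conclusions of Theorem \ref{Texact} hold for $\dot x(t)=x(t)\,(1-x(t-\tau))$.
\end{proposition}

\begin{proof}
Here $F(x)=x(1-x)$. Only steps (ii) and (iii) in the proof of Proposition \ref{Ptype} have to be replaced. It suffices to show that $\type_\xi\hat v\ge1/R(\xi)$ for $\xi=-\alpha$ with $\alpha>0$.

Put $y=-x$ and $\sigma=-\tau$. The formal problem becomes $\dot y=y\,(1+e^{\sigma\partial_t}y)$, $y(0)=\alpha$, and its solution has nonnegative coefficients. The undelayed solution is
\[
y_0=\frac1{e^{R-t}-1},\qquad R=R(\xi)=\log(1+1/\alpha),
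\]
so $y_0^{(l)}(0)\sim l!\,R^{-l-1}$. From $y\gg y_0\gg\alpha$, we obtain $\dot y\gg\dot y_0+E\dot y$. Hence $\dot y\gg E^m\dot y_0$ for all $m$. With $m=\lfloor k/\log k\rfloor$, estimate \eqref{chain} gives
\[
|v_k(\xi)|\ge\alpha^m\beta_{m,k}\,y_0^{(k-m+1)}(0)\ge B_kR^{-k}e^{-o(k)} .\qedhere
\]
\end{proof}

\end{document}
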